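# Sharp Rates for the Construction of Best Approximations by Kolmogorov's Criterion

Claude

*Autonomous unpublished manuscript*

Opfer's descent algorithms for uniform approximation from a finite-dimensional closed convex set are shown to have worst-case error of exact order $1/j$ after $j$ steps. A modified algorithm is given for closed convex sets, of any dimension, in a Banach space of continuous functions that is uniformly convex of power type $q$. If best approximations exist, it converges in norm to the one nearest to the starting point, with error $O(j^{-1-1/q})$. Under a growth condition of known order $p>1$, restarting multiplies the exponent by $p/(p-1)$. For bounds independent of the dimension, both exponents are optimal in a wide class of methods based on Kolmogorov's criterion.

## 1. Introduction

Opfer [11] turned Kolmogorov's criterion into two descent algorithms for approximating functions with values in a unitary space. His main theorem [11, Theorem 5] concerns closed convex sets of finite dimension. It says that the errors tend to the minimal deviation and that all accumulation points of the iterates are best approximations. Convergence of the iterates is not asserted, and the rate is left as an open question. We answer this question, and we then modify the algorithms so that they converge, do so faster, and no longer need finite dimension.

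For related methods of feasible directions, sublinear convergence was found by Canon and Cullum [1] and by Pironneau and Polak [12]. The exponent $3/2$ which we obtain for Hilbert norms is known for methods of another kind. Carmon et al. [2, 3] reach it, up to logarithms, by accelerating repeated minimizations over small balls; see [5] for non-Euclidean balls and [7] for matrix games. Our algorithms use no extrapolation, and their subproblems consist only of Kolmogorov's inequalities at the nearly extreme points.

Several devices are borrowed. Projecting a fixed point onto changing outer approximations goes back to Haugazeau [6] and is used in level methods such as Lan's [8]. Restarting under a growth condition is due to Nemirovskii and Nesterov [9]. Hölder's inequality is used to count steps in [2], and our lower bounds rest on a chain construction of the type used in [3].

Let $B$ be a compact metric space, $H$ a real or complex unitary space, and $f\in C(B,H)$. Let $F$ be a linear subspace of $C(B,H)$ that is complete in a norm $\|\ \|$ with
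$$\|x\|_\infty\le w\|x\|\qquad(x\in F).$$
Let $V\subset F$ be nonempty, closed and convex. We write
$$N(v)=\|f-v\|_\infty,\qquad \rho=\inf_{v\in V}N(v),\qquad V^*=\{v\in V:N(v)=\rho\}.$$

For $2\le q<\infty$ we say that the norm has *power type $q$* if, for some $\kappa\in\,]0,1]$,
$$\Big\|\frac{x+x'}2\Big\|^q+\kappa^q\Big\|\frac{x-x'}2\Big\|^q\le\frac{\|x\|^q+\|x'\|^q}2\qquad(x,x'\in F).\tag{1.1}$$
This holds with $\kappa=1$ for Hilbert norms ($q=2$) and, by Clarkson's inequality [4], for subspaces of $L^q$. We also admit an arbitrary norm when $\dim F<\infty$, and then put $q=\infty$, $\kappa=1$. One of these two cases is assumed throughout. Thus $F$ is reflexive, and nonempty closed convex subsets contain nearest points. We put $\alpha=(1+1/q)^{-1}$.

Our results concern the error $N-\rho$ after $j$ subproblems.

* If $V^*\ne\emptyset$, Algorithm I has error $O(j^{-1-1/q})$. For $q<\infty$ it converges in norm to the best approximation nearest to the starting point (Theorem 4). Under Opfer's hypotheses one may always take $q=2$.
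* If $N-\rho$ grows at least like the $p$th power of the distance to $V^*$, with $p>1$ known, Algorithm II converges in norm and has error $O(j^{-\sigma})$ (Theorem 5), where
$$\sigma=\Big(1+\frac1q\Big)\frac p{p-1}.\tag{1.2}$$
* For $q<\infty$, no choice of tolerances, step lengths or combinations of earlier directions improves these exponents uniformly in the dimension (Theorem 6).
* Under Opfer's hypotheses his own algorithms, with a fixed step parameter in the second one, have error $O(1/j)$. This order is attained on a strongly unique problem (Theorem 7).

We count subproblems, not arithmetic operations, and we do not claim that the exponents of Algorithms I and II are optimal in a fixed dimension. There, cutting plane methods converge geometrically with a ratio depending on the dimension, and Tang's exchange algorithm [14] converges quadratically under regularity assumptions.

## 2. A Constructive Form of Kolmogorov's Criterion

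We use the criterion in its formulation by functionals (cf. Singer [13]). Let $U$ be the closed unit ball of the completion of $H$, with the weak topology. For $a=(t,h)\in\Gamma=B\times U$ put
$$a(x)=\operatorname{Re}\langle x(t),h\rangle .$$
The space $\Gamma$ is compact, $a\mapsto a(x)$ is continuous for each $x\in C(B,H)$, and $\|x\|_\infty=\max_a a(x)$. For $v\in V$ and $\delta>0$ define
$$E(v,\delta)=\{a\in\Gamma: a(f-v)\ge N(v)-\delta\},$$
$$K(v,\delta)=\{u\in V: a(u-v)\ge\delta\ \text{ for all }a\in E(v,\delta)\}.$$
The set $K(v,\delta)$ is closed and convex. Each of its elements shows that $v$ violates Kolmogorov's criterion. From $a(u-v)=a(f-v)-a(f-u)$ we get
$$a(u-v)\ge N(v)-\delta-N(u)\qquad(u\in V,\ a\in E(v,\delta)).\tag{2.1}$$

For scalar functions $K(v,\delta)$ has a simple description. Put $e=f-v$, $d=u-v$ and $\tau=N(v)-\delta$. If $\tau\le0$, the set is empty, as $h=0$ shows. If $\tau>0$ and $H=\mathbb C$, its defining conditions are
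$$\tau\operatorname{Re}\frac{d(t)}{e(t)}\pm\sqrt{|e(t)|^2-\tau^2}\,\operatorname{Im}\frac{d(t)}{e(t)}\ge\delta\qquad\text{whenever }|e(t)|\ge\tau .\tag{2.2}$$
Indeed, for fixed $t$ the admissible $h$ form a circular segment, and (2.2) is the condition at its two corners. Every point of the segment is a multiple, by a factor at least 1, of a point of the chord. For $H=\mathbb R$ the second term in (2.2) is absent. So there are at most two linear inequalities for each nearly extreme point.

The first theorem corresponds to [11, Theorem 2]. Here the full slope $\delta$ is admissible, and we record what stops the step.

**Theorem 1.** *Let $u\in K(v,\delta)$ and $d=u-v$. There is a largest $\lambda\in\,]0,1]$ with*
$$N(v+\lambda d)\le N(v)-\lambda\delta,\tag{2.3}$$
*and it satisfies $1/\lambda\le1+\|d\|_\infty/\delta$. If $\lambda<1$, then*
$$\|u'-u\|_\infty\ge\frac{3\delta}{4\lambda}\qquad\text{for all }u'\in K(v+\lambda d,\delta).\tag{2.4}$$

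*Proof.* Put $c(a)=N(v)-a(f-v)\ge0$. Inequality (2.3) means that
$$\lambda(\delta-a(d))\le c(a)\qquad\text{for all }a\in\Gamma.$$
Where $c(a)\le\delta$, this holds for all $\lambda\ge0$. The set where $c(a)\ge\delta$ is compact, and it contains the points $(t,0)$. Hence
$$\frac1\lambda=\max\Big\{1,\ \max_{c(a)\ge\delta}\frac{\delta-a(d)}{c(a)}\Big\}\le1+\frac{\|d\|_\infty}\delta .$$

Let $\lambda<1$, let $a$ attain the inner maximum, and put $v'=v+\lambda d$. Then $a(d)\le-\delta(1-\lambda)/\lambda$ and
$$a(f-v')=N(v)-\lambda\delta\ge N(v').$$
So $a\in E(v',\delta)$. For $u'\in K(v',\delta)$ it follows that
$$a(u'-u)=a(u'-v')-(1-\lambda)a(d)\ge\delta\,\frac{\lambda+(1-\lambda)^2}\lambda\ge\frac{3\delta}{4\lambda}.\qquad∎$$

A short step therefore forces a large change of $u$. The next theorem will limit the number of such changes. Its source is that the inequalities which are binding before the step are still present after it.

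**Theorem 2.** *Let $y\in F$, let $u$ be a point of $K(v,\delta)$ nearest to $y$, and let $v'=v+\lambda(u-v)$ with $\lambda$ from Theorem 1. Then every $u'\in K(v',\delta)$ satisfies*
$$\|u-y\|\le\|(1-s)u+su'-y\|\qquad(0\le s\le1).\tag{2.5}$$
*For $q<\infty$ it follows that*
$$(\kappa/2)^q\|u'-u\|^q\le\tfrac12\big(\|u'-y\|^q-\|u-y\|^q\big).\tag{2.6}$$

*Proof.* Suppose that $a\in E(v,\delta)$ and $a(u-v)=\delta$. By (2.3),
$$a(f-v')\ge N(v)-\delta-\lambda\delta\ge N(v')-\delta .$$
Thus $a\in E(v',\delta)$, and $a(u'-v)=a(u'-v')+\lambda\delta>\delta$.

Consequently $a(u-v)>\delta$ on the compact set
$$A=\{a\in E(v,\delta):a(u'-v)\le\delta\}.$$
Choose $\eta>0$ with $a(u-v)\ge\delta+\eta$ on $A$, and put $u_s=(1-s)u+su'\in V$. For all small $s>0$ and all $a\in A$,
$$a(u_s-v)\ge(1-s)(\delta+\eta)-s\|u'-v\|_\infty\ge\delta .$$
On $E(v,\delta)\setminus A$, both $a(u-v)$ and $a(u'-v)$ are at least $\delta$. Hence $u_s\in K(v,\delta)$ for small $s$, which gives (2.5) for these $s$.

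Since $s\mapsto\|u_s-y\|$ is convex, (2.5) holds on $[0,1]$. To obtain (2.6), take $s=\frac12$ and apply (1.1) to $u-y$ and $u'-y$. ∎

## 3. Construction of the Algorithms

A *run* is determined by a starting point $v_0\in V$, a center $y\in V$, and numbers $\delta,R>0$. For $i=0,1,\dots$ we solve one *subproblem*: find a point $u_i\in K(v_i,\delta)$ nearest to $y$.

*Case I.* The point exists and $\|u_i-y\|\le\|v_i-y\|+R$. We put
$$v_{i+1}=v_i+\lambda_i(u_i-v_i),$$
with $\lambda_i$ from Theorem 1.

*Case II.* Otherwise the run stops, and we put $m=i$. Its *result* is $z=v_{i_0}$, where $i_0$ is the first index with
$$N(v_{i_0})<N(v_m)+2\delta .\tag{3.1}$$

The steps after $i_0$ are discarded. They certify that each retained step started at an error of at least $\rho+2\delta$, although $\rho$ is unknown. The run costs $m+1$ subproblems, including the discarded ones.

**Theorem 3.** *Every run stops. Its result satisfies $N(z)\le N(v_0)$ and*
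$$N(z)\le N(u)+\delta\big(4+\|u-y\|/R\big)\qquad(u\in V).\tag{3.2}$$
*Suppose also that $V^*\ne\emptyset$ and $\|v_0-y\|\le r:=\operatorname{dist}(y,V^*)$. Put $S=(N(v_0)-\rho)/\delta$. Then*
$$\|z-y\|\le r,\tag{3.3}$$
$$m\le1+S+\Big(\frac{3w(r+3R)S}{\kappa\delta}\Big)^{\alpha}.\tag{3.4}$$

*Proof.* (I) By (2.3) and the condition of Case I,
$$\sum_i\lambda_i\le\frac{N(v_0)-\rho}\delta,\qquad\|v_{i+1}-y\|\le\|v_i-y\|+\lambda_iR .\tag{3.5}$$
So the $v_i$ and the accepted $u_i$ are bounded. By Theorem 1 the $\lambda_i$ have a positive lower bound, and the run must stop. The inequality $N(z)\le N(v_0)$ follows from (2.3).

(II) Let $u\in V$ and $\theta=R/(R+\|u-y\|)$. The point $v_m+\theta(u-v_m)$ lies in $V$, at distance at most $\|v_m-y\|+R$ from $y$. Since the run stops at $m$, this point is not in $K(v_m,\delta)$. By (2.1),
$$\theta\,(N(v_m)-\delta-N(u))<\delta .$$
Together with (3.1) this proves (3.2).

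(III) For $i<i_0$ we have $N(v_i)\ge\rho+2\delta$. Then (2.1) gives $V^*\subset K(v_i,\delta)$, so $\|u_i-y\|\le r$. By convexity $\|v_i-y\|\le r$ for $i\le i_0$, which proves (3.3).

By (3.1) and (2.3), $\sum_{i\ge i_0}\lambda_i<2$. Hence (3.5) and the condition of Case I show that, for all $i<m$, both $v_i$ and $u_i$ lie within $L=r+3R$ of $y$.

(IV) If $q=\infty$, Theorem 1 gives $1\le\lambda_i(1+2wL/\delta)$. Summation over $i<m$ proves (3.4).

Let $q<\infty$, and let $I$ be the set of $i\le m-2$ with $\lambda_i<1$. Adding (2.6) for $i=0,\dots,m-2$ gives
$$\sum_{i\le m-2}\|u_{i+1}-u_i\|^q\le(2L/\kappa)^q.$$
By (2.4),
$$\sum_{i\in I}\lambda_i^{-q}\le\Big(\frac{3wL}{\kappa\delta}\Big)^q .$$
Hölder's inequality now yields
$$|I|=\sum_{i\in I}\lambda_i^{\alpha}\lambda_i^{-\alpha}\le\Big(\sum_{i\in I}\lambda_i\Big)^{\alpha}\Big(\sum_{i\in I}\lambda_i^{-q}\Big)^{1/(q+1)}\le\Big(\frac{3wLS}{\kappa\delta}\Big)^\alpha .$$
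At most $S$ indices have $\lambda_i=1$, and only the index $m-1$ remains. ∎

Now choose $z_0\in V$ and $\delta_0,R_0>0$. Let $z_{k+1}$ be the result of the run from $z_k$ with tolerance $\delta_k=2^{-k}\delta_0$ and with center $y_k$ and radius $R_k$ as follows.

*Algorithm I.* $y_k=z_0$ and $R_k=R_0$.

*Algorithm II,* with a parameter $1\le p<\infty$. $y_k=z_k$ and $R_k=2^{-k/p}R_0$.

Let $m_k+1$ be the cost of this run. We denote by $\hat v^{(j)}$ the last $z_k$ available after $j$ subproblems in total. Thus
$$\hat v^{(j)}=z_k\qquad\text{for}\qquad\sum_{i<k}(m_i+1)\le j<\sum_{i\le k}(m_i+1).\tag{3.6}$$

## 4. Convergence and Its Rate

We write $S_k=(N(z_k)-\rho)/\delta_k$.

**Theorem 4.** *For Algorithm I the following statements hold.*

(a) *$N(\hat v^{(j)})$ decreases to $\rho$, whether or not a best approximation exists.*

(b) *If $V^*\neq\emptyset$ and $r=\operatorname{dist}(z_0,V^*)$, then*
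$$N(\hat v^{(j)})-\rho\le Cj^{-1-1/q}\qquad(j\ge1),$$
*where $C$ depends only on $q,w,\kappa,r,\delta_0,R_0$. If $R_0\ge r$ and $\delta_0=wR_0$, one may take $C=C_0wR_0/\kappa$ with an absolute constant $C_0$.*

(c) *If $V^*\ne\emptyset$ and $q<\infty$, then $\hat v^{(j)}$ converges in $F$, and hence uniformly, to the element of $V^*$ nearest to $z_0$.*

*Proof.* (a) Fix $u\in V$ in (3.2) and let $k\to\infty$.

(b) By induction, (3.3) gives $\|z_k-z_0\|\le r$. So all of Theorem 3 applies to every run. We have $N(z_0)-\rho\le wr$, and hence by (3.2)
$$S_k\le S:=\max\{wr/\delta_0,\ 8+2r/R_0\}.$$
By (3.4), $m_k+1\le A2^{k\alpha}$, where
$$A=2+S+\Big(\frac{3w(r+3R_0)S}{\kappa\delta_0}\Big)^\alpha .$$
Since $\alpha\ge\frac23$, relation (3.6) gives $j\le3A2^{k\alpha}$. Therefore
$$N(\hat v^{(j)})-\rho\le S\delta_02^{-k}\le S\delta_0(3A/j)^{1/\alpha}.$$
For the special parameters we have $S\le10$ and $A\le132\kappa^{-\alpha}$, which proves the last assertion of (b).

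(c) By (1.1), the element $v^*\in V^*$ nearest to $z_0$ is unique. The function $N$ is convex and continuous on $F$, hence weakly lower semicontinuous. So every weak accumulation point of the bounded sequence $(z_k)$ lies in $V^*$ and within $r$ of $z_0$. Thus $z_k\to v^*$ weakly. By (1.1),
$$(\kappa/2)^q\|z_k-v^*\|^q\le r^q-\big\|\tfrac12(z_k+v^*)-z_0\big\|^q .$$
The lower limit of the last norm is at least $r$, so $\|z_k-v^*\|\to0$. ∎

We say that the problem has *growth of order $p$* if $V^*\ne\emptyset$ and, for some $\gamma>0$,
$$N(v)-\rho\ge\gamma\operatorname{dist}(v,V^*)^p\qquad(v\in V,\ N(v)\le N(z_0)).\tag{4.1}$$
When $V^*$ is a single point, this is strong uniqueness of order $p$.

**Theorem 5.** *Assume (4.1), and use Algorithm II with the same $p$.*

(a) *Let $p>1$, and let $\sigma$ be given by (1.2). For any $\delta_0,R_0>0$ there is a $v^*\in V^*$ with*
$$N(\hat v^{(j)})-\rho\le Cj^{-\sigma},\qquad\|\hat v^{(j)}-v^*\|\le Cj^{-\sigma/p}.$$
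*The constant $C$ depends only on $p,q,w,\kappa,\gamma,\delta_0,R_0$ and $N(z_0)-\rho$.*

(b) *If $p=1$ and $R_0>2\delta_0/\gamma$, both quantities tend to zero geometrically for some $v^*\in V^*$.*

*Proof.* Each run starts at its center, so all of Theorem 3 applies. Put $r_k=\operatorname{dist}(z_k,V^*)$ and $c=(\delta_0/\gamma)^{1/p}/R_0$. From (4.1) and (3.2),
$$r_k\le cS_k^{1/p}R_k,\qquad S_{k+1}\le8+2cS_k^{1/p}.$$
By induction $S_k\le S$ for all $k$. In case (a) we take $S=\max\{S_0,16,(4c)^{p/(p-1)}\}$. In case (b), where $2c<1$, we take $S=\max\{S_0,8/(1-2c)\}$.

Thus $N(z_k)-\rho=O(2^{-k})$. By (3.3),
$$\|z_{k+1}-z_k\|\le r_k=O(2^{-k/p}).$$
So $z_k$ converges to some $v^*\in V^*$, and $\|z_k-v^*\|=O(2^{-k/p})$.

Finally, (3.4) gives $m_k+1=O(2^{k\alpha(1-1/p)})$. By (3.6), $j=O(2^{k/\sigma})$ in case (a) and $j=O(k+1)$ in case (b). Both assertions follow. ∎

## 5. Sharpness of the Exponents

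Let $H=\mathbb R$ and $0\in V$. A *Kolmogorov method* starting at $0$ builds subspaces $\{0\}=W_0\subset W_1\subset\cdots$ in the following way. Given $W_j$, it chooses $v,y\in V\cap W_j$, a number $\tau$, and a positive function $\mu$ on $B$. Among the $u\in V$ satisfying
$$(f(t)-v(t))(u(t)-v(t))\ge\mu(t)\qquad\text{whenever }|f(t)-v(t)|\ge\tau,\tag{5.1}$$
it finds the one nearest to $y$ and puts $W_{j+1}=W_j+\mathbb Ru$. If there is no such $u$, or if the method does not use it, then $W_{j+1}=W_j$. After $j$ steps it may return any element of $V\cap W_j$.

The choices are unrestricted and may depend on full knowledge of the problem. By (2.2), Algorithms I and II with $z_0=0$ belong to this class. So do Opfer's algorithms started at $0$, if ties in his subproblem are resolved in favor of the shortest direction.

**Theorem 6.** *Let $2\le q<\infty$. The following problems exist, each with a norm of power type $q$, $\kappa=1$ and $w=2$.*

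(a) *For each $j$, a problem in which $V$ is a subspace of dimension $j+1$ and $\operatorname{dist}(0,V^*)=1$, and on which every Kolmogorov method has error at least $(j+1)^{-1-1/q}$ after $j$ steps.*

(b) *For each $1<p<\infty$, a single infinite-dimensional problem with growth of order $p$, on which every Kolmogorov method has error at least $(j+1)^{-\sigma}$ after $j$ steps, for all $j$.*

*Proof.* We begin with (b). Put $\xi_i=i^{1-\sigma}$. This sequence is decreasing, and it lies in $\ell^q$ because $\sigma>1+1/q$. Let $B=\{0\}\cup\{\pm1/i:i\ge1\}$. For $x\in\ell^q$ define
$$v_x(0)=0,\qquad v_x(\pm1)=\pm x_1,\qquad v_x(\pm1/i)=\pm\Big(x_i-\frac{\xi_i}{\xi_{i-1}}x_{i-1}\Big)\quad(i\ge2).$$
Each $v_x$ is continuous, the map $x\mapsto v_x$ is injective, and $\|v_x\|_\infty\le2\sup_i|x_i|$. Let $F$ consist of these functions, with $\|v_x\|=\|x\|_q$. Put
$$V=\{v_x:|x_i|\le\xi_i\text{ for all }i\},\qquad f=1+v_\xi .$$

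Since the $v_x$ are odd,
$$N(v_x)=1+\varepsilon,\qquad\text{where }\varepsilon=\|v_{\xi-x}\|_\infty .$$
Thus $\rho=1$ and $V^*=\{v_\xi\}$. As $\xi_i\le\xi_{i-1}$, induction on $i$ gives
$$|\xi_i-x_i|\le i\varepsilon .\tag{5.2}$$

To verify (4.1), let $v_x\in V$ and $x\ne\xi$, so that $0<\varepsilon\le4$. Put $J=\lceil\varepsilon^{-1/\sigma}\rceil\le5\varepsilon^{-1/\sigma}$. We use (5.2) for $i\le J$, and $|\xi_i-x_i|\le2\xi_i$ for $i>J$. This gives
$$\|\xi-x\|_q^q\le\varepsilon^qJ^{q+1}+CJ^{q+1-q\sigma}\le C'\varepsilon^{q-(q+1)/\sigma}=C'\varepsilon^{q/p},$$
as required.

We claim that $W_j$ contains only functions $v_x$ with $x_i=0$ for $i>j$. This is true for $j=0$; assume it for $j$. For $v\in W_j$, the function $f-v$ then equals 1 at $t=0$ and at $t=\pm1/i$ for $i\ge j+2$.

If $\tau\le1$, condition (5.1) at $t=0$ reads $0\ge\mu(0)$ and cannot be met. If $\tau>1$, condition (5.1) involves only the first $j+1$ coordinates of $u$. Setting the other coordinates to zero keeps $u$ in $V$, and it strictly reduces the distance to $y$ unless they were zero already. This proves the claim.

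Now (5.2) with $i=j+1$ shows that every element of $V\cap W_j$ has
$$\varepsilon\ge\frac{\xi_{j+1}}{j+1}.\tag{5.3}$$
This proves (b).

For (a), use the same construction with $n=j+1$ coordinates, $B=\{0\}\cup\{\pm1/i:i\le n\}$, $V=F$ and $\xi_i=n^{-1/q}$. Then $\|\xi\|_q=1$. The proof of (5.3) is unchanged, and it gives $\varepsilon\ge n^{-1-1/q}$. ∎

## 6. The Rate of Opfer's Algorithms

In this section, as in [11], $\dim F<\infty$, the norm is arbitrary, and $\rho>0$. The symbol $\hat v^{(j)}$ now denotes Opfer's iterates, whose definition we recall.

Given $\hat v\in V$ and $\delta>0$, put $e=f-\hat v$, $N=N(\hat v)$ and
$$E=\{t:N^2-\|e(t)\|_H^2\le\delta\},\qquad\mu=\max_{\hat v+d\in V,\ \|d\|\le1}\ \min_{t\in E}\operatorname{Re}\langle e(t),d(t)\rangle .$$
If $\mu=0$, the iterate is kept. If $\mu>0$, it is replaced by $\hat v+\lambda d$, where $d$ is a maximizer and $\lambda\in\,]0,1]$ is the largest number satisfying
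$$N(\hat v+\lambda d)^2\le N^2-\lambda\mu\qquad\text{(first algorithm)},$$
$$N(\hat v+\lambda d)\le N-\lambda\vartheta\mu/N\qquad\text{(second algorithm)}.$$
In the second algorithm we have written Opfer's parameter $M$ as $\vartheta\mu/N$, and we keep $\vartheta\in\,]0,1[$ fixed. For the first we put $\vartheta=\frac12$. The tolerance $\delta$ is halved exactly when $\mu\le\delta$.

**Theorem 7.** *The following statements hold for both algorithms.*

(a) *$N(\hat v^{(j)})-\rho=O(1/j)$.*

(b) *If $V$ is a real Haar space on a compact interval, then $N(\hat v^{(j)})-\rho$ tends to zero geometrically.*

(c) *Let $B=\{\pm\frac14,\pm\frac i4\}$ and $f(t)=t$. Let $V$ be the complex constants, normed by $|d|$ or by $\max(|\operatorname{Re}d|,|\operatorname{Im}d|)$. If $\hat v^{(1)}=\frac18$ and $\delta^{(1)}=\frac1{16}$, then*
$$\lim_{j\to\infty}j\,\big(N(\hat v^{(j)})-\rho\big)=\frac{\rho}{2\vartheta}.$$

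*Proof.* (a) Fix $v^*\in V^*$. The iterates are bounded, say $\|\hat v^{(j)}-v^*\|\le r$ with $r\ge1$. For $t\in E$,
$$2\operatorname{Re}\langle e(t),v^*(t)-\hat v(t)\rangle\ge\|e(t)\|_H^2-\|f(t)-v^*(t)\|_H^2\ge N^2-\rho^2-\delta .$$
Hence $2r\mu\ge N^2-\rho^2-\delta$. So $N^2-\rho^2\le(1+2r)\delta$ whenever $\delta$ is halved. By monotonicity there is a constant $A$ with
$$N(\hat v^{(j)})^2-\rho^2\le A\delta^{(j)}\qquad\text{for all }j.\tag{6.1}$$

Suppose that $0<\lambda\le1$, $\lambda w^2\le2(1-\vartheta)\mu$ and $\lambda(4wN+w^2)\le\delta$. On $E$ we then have
$$\|e(t)-\lambda d(t)\|_H^2\le N^2-2\lambda\mu+\lambda^2w^2\le N^2-2\vartheta\lambda\mu .$$
Outside $E$, since $\mu\le wN$,
$$\|e(t)-\lambda d(t)\|_H^2\le N^2-\delta+2\lambda wN+\lambda w^2\le N^2-2\vartheta\lambda\mu .$$
Such a $\lambda$ satisfies the step condition of either algorithm.

Consequently there is a $c>0$ such that each step with $\mu>\delta$ has length at least $c\delta$. Such a step lowers $N^2$ by at least
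$$\vartheta\lambda\mu\ge c\vartheta\delta\mu>c\vartheta\delta^2.\tag{6.2}$$
By (6.1), a given tolerance $\delta$ is used at most $1+A/(c\vartheta\delta)$ times. Summing over the tolerances gives $j=O(1/\delta^{(j)})$, and (6.1) proves (a).

(b) Let $n=\dim V$. By (a) and its proof, $\delta^{(j)}\to0$ and the iterates tend to the unique best approximation $v^*$. The set $\{t:|f(t)-v^*(t)|\ge\rho/2\}$ is a finite union of compact blocks $T_1<T_2<\cdots$, on each of which the sign $s$ of $f-v^*$ is constant. For large $j$, the set $E$ lies in this union and $se\ge\rho/2$ on $E$. Let $T$ be the union of the blocks that meet $E$.

If $s$ alternates on $n+1$ points of $T$, it does so on $n+1$ points of $E$. Then $\mu=0$, because a nonzero element of $V$ has at most $n-1$ zeros.

Otherwise some $d\in V$ has $sd>0$ on $T$. For if not, separation and Carathéodory's theorem would give a vanishing convex combination of at most $n+1$ functionals $v\mapsto s(t)v(t)$ with $t\in T$. The Haar condition would force exactly $n+1$ points with alternating signs.

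There are only finitely many sets $T$. So for large $j$, either $\mu=0$ or $\mu\ge c'>0$. By (6.1) and (6.2), each tolerance is then used a bounded number of times. This proves (b).

(c) Here $v^*=0$ and $\rho=\frac14$. Consider a state
$$\hat v=\pm x,\qquad0<x\le\tfrac18,\qquad x/2\le\delta<x .\tag{6.3}$$
The initial state has this form. By symmetry let $\hat v=x$.

At $t=-\rho,\ \pm i\rho,\ \rho$, the quantity $N^2-|e(t)|^2$ equals $0,\ x/2,\ x$, respectively. So $E=\{-\rho,\pm i\rho\}$. The values of $\operatorname{Re}(e(t)\bar d)$ on $E$ are
$$-(\rho+x)\operatorname{Re}d\qquad\text{and}\qquad-x\operatorname{Re}d\pm\rho\operatorname{Im}d .$$
The unique maximizer is $d=-1$, with $\mu=x>\delta$.

Since $N(x-\lambda)=\rho+|x-\lambda|$, the next iterate is $-x'$. In the two algorithms, $x'\in\,]0,x[$ is determined respectively by
$$x-x'=\frac{x'(x+x')}{2\rho}\qquad\text{and}\qquad x-x'=\frac{\vartheta x(x+x')}{\rho+x}.\tag{6.4}$$
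In the first case $x-x'<4x^2\le x/2$. In the second, $x'/x>\rho/(\rho+2x)\ge\frac12$. So $x'/2<\delta<2x'$ in both.

If $\delta<x'$, we are again in a state (6.3). Otherwise $E=B$, and the points $\pm\rho$ force $\mu=0$. One halving of $\delta$ then restores (6.3).

By (6.4), the successive values of $x$ decrease to zero, $x'/x\to1$, and
$$\frac1{x'}-\frac1x\to\frac{2\vartheta}\rho .$$
After $k$ moves, therefore, $x\sim\rho/(2\vartheta k)$. By (6.3), only $O(\log k)$ halvings have occurred by then. Since $N-\rho=x$, assertion (c) follows. ∎

The problem in (c) asks for a Chebyshev polynomial of degree one. It has growth of order 1, since $N(v)\ge\rho+\max(|\operatorname{Re}v|,|\operatorname{Im}v|)$. Thus even strong uniqueness does not improve the worst-case order of the original algorithms, whereas Theorem 5(b) applies.

## 7. Applications

### 7.1. Convex Sets of Finite Dimension

Let $F$ have real dimension $n$. By John's ellipsoid theorem there is a Hilbert norm on $F$ with
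$$\|x\|_\infty\le\|x\|\le\sqrt n\,\|x\|_\infty .$$
Then $w=1$ and $\operatorname{dist}(z_0,V^*)\le2\sqrt n\,N(z_0)$. Assume $N(z_0)>0$ and take $R_0=\delta_0=2\sqrt n\,N(z_0)$. By Theorem 4, Algorithm I converges to a best approximation, and
$$\|f-\hat v^{(j)}\|_\infty-\rho\le2C_0\sqrt n\,\|f-z_0\|_\infty\,j^{-3/2}.$$
This covers every problem admitted in [11, Theorem 5], including the convex problems of monotone approximation and kernel approximation described there.

### 7.2. Complex Haar Spaces

Let $V$ be a complex Haar space of dimension $n$, for instance the polynomials of degree less than $n$ on a compact plane set, and let $f\notin V$. Growth of order 2 is a result of Newman and Shapiro [10]; we recall the argument.

Kolmogorov's criterion yields distinct extreme points $t_i$ of $f-v^*$ and positive weights $\pi_i$ of sum 1 such that
$$\sum_i\pi_i(f-v^*)(t_i)\overline{v(t_i)}=0\qquad(v\in V).$$
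There are more than $n$ of these points, since otherwise some $v$ would interpolate $f-v^*$ on them. Hence, for some $c>0$,
$$N(v)^2\ge\rho^2+\sum_i\pi_i|v(t_i)-v^*(t_i)|^2\ge\rho^2+c\|v-v^*\|^2 ,$$
which gives (4.1) with $p=2$.

With a Hilbert norm, Algorithm II therefore has error $O(j^{-3})$ for every continuous $f$, without any assumption on the extreme points. With the maximum norm on the real and imaginary parts of the coefficients, as used in [11], the error is $O(j^{-2})$. In that case, by (2.2), the subproblems are linear programs when $B$ is finite. By Theorem 7(c), neither rate holds for the original algorithms.
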